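# Sparse HP Filter under Martingale Errors: Exact Risk and a Minimax Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

Lee, Liao, Seo and Shin (2021) showed that the sparse Hodrick–Prescott (HP) filter is risk consistent when the errors are martingale differences with $p\ge2$ bounded moments. In this paper, we determine its worst-case risk and the minimax risk of the same model. Both are obtained up to constants, for any bound $\kappa\ge3$ on the number of kinks. For fixed $\kappa$ and sample size $T$, the best-tuned filter has risk of order $T^{-3p/(3p+2)}$. The minimax rate is $T^{-3(p-1)/(2p)}$ if $p<3$ and $(\log T)/T$ if $p\ge3$. Thus the filter is rate optimal only when $p=2$, and three moments are necessary and sufficient for the Gaussian rate. We attain the minimax rate by adding a multiple of the segments' residual variances to the criterion. The proof rests on a self-normalized martingale inequality that requires no bound on conditional variances.

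## 1 Introduction

Piecewise linear trends are widely used to summarize economic and epidemiological time series. They are often estimated by $\ell_1$ trend filtering (Kim et al., 2009). Lee, Liao, Seo and Shin (2021, hereafter LLSS) proposed instead to constrain the number of kinks in the filter of Hodrick and Prescott (1997). Their Proposition 6.1 states that the excess risk of this *sparse HP filter* tends to zero in probability if $\lambda\kappa=o(T^{1-1/p})$, where $\lambda$ is the HP penalty. It gives no rate. Its errors are martingale differences with bounded unconditional $p$-th moments, so both heavy tails and persistent volatility are allowed.

Sharper results are available under other assumptions. For Gaussian errors, Shen, Han and Han (2022) proved that the filter with $\lambda=0$ attains the minimax rate $\kappa\log(eT/\kappa)/T$ over trends with $\kappa\ge3$ kinks and unrestricted slopes. Han and Wellner (2019) and Gao, Han and Zhang (2020) showed that least squares with free change points deteriorates under independent heavy-tailed errors. Kuchibhotla and Patra (2022) bounded the error of least squares, and Li and Neykov (2026) characterized minimax rates, for independent observations with bounded conditional variance. For time series, Neumann and Leucht (2025) estimated trends of bounded variation under summable fourth-order cumulants. None of these results covers the errors of LLSS or describes the role of $\lambda$.

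We aim to replace consistency by matching upper and lower bounds, without strengthening the assumption on the errors. First, we give an oracle inequality for the sparse HP filter and find the exact order of its worst-case risk. Second, we find the minimax rate. For fixed $\kappa$ and $p<3$, it is polynomially slower than the Gaussian rate. Third, we give a corrected filter that attains this rate, logarithm included. Given bounds on the level and slope of the trend, it needs no knowledge of $p$ or of the error scale.

Section 2 states the model and Section 3 defines the filters. Section 4 previews the rates, and Section 5 proves them. Section 6 concludes. An appendix contains the lower bounds that are specific to the sparse HP filter.

## 2 A Time Series Model of a Kinked Trend

We observe
$$y_t=f_t^*+u_t,\qquad t=1,\dots,T,$$
where $f^*$ is nonrandom. Let $(Df)_t=f_{t-1}-2f_t+f_{t+1}$ for $1<t<T$. A *kink* of $f$ is a date at which $(Df)_t\neq0$. Let $\mathcal S_\kappa$ be the set of vectors with at most $\kappa$ kinks, where $\kappa\ge1$.

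**Assumption 1 (Errors).** For some filtration $(\mathcal I_t)$ to which $(u_t)$ is adapted, $\mathbb E[u_t\mid\mathcal I_{t-1}]=0$ and $\mathbb E|u_t|^p\le\sigma^p$ for all $t$, where $p\ge2$ and $\sigma>0$.

**Assumption 2 (Trend).** For constants $C_1,C_2>0$, the trend $f^*$ belongs to
$$\mathcal F_\kappa:=\{f\in\mathcal S_\kappa:\ \max_t|f_{t+1}-f_t|\le C_1/T,\ \max_t|f_t|\le C_2\}.$$

These are the conditions on the errors and the trend in Assumptions 2–4 of LLSS. No spacing between kinks is required, and $\kappa$ may grow with $T$. LLSS also take conditional variances to be positive. Our upper bounds do not need this. Our lower bounds allow it, since one can halve $\sigma$ and add independent random signs of negligible size to the errors used there.

In this model, the excess risk of LLSS equals $T^{-1}\|f-f^*\|^2$, where $\|\cdot\|$ is the Euclidean norm. For an estimator $\bar f$, define the worst-case risk
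$$\mathcal R(\bar f):=\sup\ \mathbb E\,T^{-1}\|\bar f-f^*\|^2,$$
where the supremum is over all error laws and trends satisfying Assumptions 1 and 2.

## 3 Filtering the Trend

### 3.1 Sparse HP Filtering

The sparse HP filter $\widehat f$ minimizes
$$Q(f):=\|y-f\|^2+\lambda\|Df\|^2$$
over a set $\mathcal A\subseteq\mathcal S_\kappa$. We call it *free* if $\mathcal A=\mathcal S_\kappa$ and *restricted* if $\mathcal A=\mathcal F_\kappa$.

LLSS define the free version in their Section 3.2. Their Assumption 4, however, places the whole search set inside a class with bounded levels and slopes. We read this as a restriction on the search, and we treat both versions. Their mixed integer program also uses auxiliary data-dependent bounds. Proposition 5.1 allows for such constraints.

### 3.2 Variance-Corrected Sparse HP Filtering

Cutting $\{1,\dots,T\}$ after each kink of $f$ gives the *segments* of $f$. Write $\|h\|_I^2=\sum_{t\in I}h_t^2$ and
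$$V(f):=\sum_{\text{segments }I\text{ of }f}\frac{\|y-f\|_I^2}{|I|}.$$
The *corrected filter* $\check f$ minimizes
$$Q(f)+aV(f)$$
over $\mathcal A$, and it again has a free and a restricted version. For given kink dates, this is a penalized weighted least squares problem. Merging segments cannot increase $V$, so $V$ is lower semicontinuous and a minimizer exists. Our results hold for any measurable choice of minimizer.

The added term makes kinks expensive in volatile periods. The idea is close to that of Arlot and Celisse (2011). They observed that least squares places spurious breaks where the noise is large, traced this to the sum of the segments' average variances, and proposed cross-validation as a remedy. Our $V$ is an empirical version of that sum.

### 3.3 Choice of Tuning Parameters

Throughout, let
$$K:=\min(\kappa,T^{1/3}),\qquad x:=T^{1/3}/K\ge1,\qquad n:=T/K=T^{2/3}x.$$
We set $a=a_0\log x$, where $a_0$ is any constant exceeding a universal threshold. The restricted corrected filter may use $\lambda=0$. The free one uses $\lambda=\kappa w_1^3$, where
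$$w_1:=\big\lfloor\max\{T^{2/3},\,T^{1/2}n^{1/(2p)}\}\big\rfloor.$$

## 4 A First Look at the Rates

Two rates govern our results:
$$r_T:=\frac KT\,x^{6/(3p+2)},\qquad r_T^*:=\frac KT\left\{\log(ex)+\frac{n^{3/(2p)}}{T^{1/2}}\right\}.$$
The first is the rate of the restricted sparse HP filter, and the second is the minimax rate. Both are of order $T^{-2/3}$ when $\kappa\ge T^{1/3}$. Table 1 shows the case of fixed $\kappa$.

**Table 1. Exact Order of the Worst-Case Risk for Fixed $\kappa\ge3$**

| | Free filter, bounded $\lambda$ | Free or restricted filter, best $\lambda$ | Corrected filter and minimax risk |
|---|---|---|---|
| $p=2$ | $1$ | $T^{-3/4}$ | $T^{-3/4}$ |
| $2<p<3$ | $T^{-1+2/p}$ | $T^{-3p/(3p+2)}$ | $T^{-3(p-1)/(2p)}$ |
| $p\ge3$ | $T^{-1+2/p}$ | $T^{-3p/(3p+2)}$ | $(\log T)/T$ |

Informally, three kinks make a tent, and the errors can suggest a spurious tent in two ways. A burst of volatility can happen to correlate with a tent. This misleads the sparse HP filter, but it leaves large residuals, which $V$ detects. Alternatively, the errors can trace a tent exactly, with their conditional mean held at zero by a crash that does not occur. No estimator can distinguish this from a true tent.

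## 5 Theory

The constants $c$, $C$ and those implicit in $\asymp$ depend only on $(p,\sigma,C_1,C_2)$, and on $a_0$ where it appears. We take $T$ larger than a constant depending on the same quantities. In statements about fixed $\kappa$, all of these may also depend on $\kappa$. The constant $C_p$ depends only on $p$.

For an interval of dates $G$, let $S_G=\sum_{t\in G}u_t$, and let $M_G$ be the maximum of $|S_I|$ over intervals $I\subseteq G$. For martingale differences $\xi_t$ and $p\ge2$, the inequality of Burkholder (1973) states that
$$\mathbb E\max_k\Big|\sum_{t\le k}\xi_t\Big|^p\le C_p\,\mathbb E\Big(\sum_t\xi_t^2\Big)^{p/2}.$$
With Minkowski's inequality, it gives, for nonrandom $G$,
$$\mathbb EM_G^p\le C_p\,\mathbb E\|u\|_G^p\le C_p\sigma^p|G|^{p/2}.\tag{5.1}$$

### 5.1 An Oracle Inequality for the Sparse HP Filter

Fix an integer $1\le w\le T$. Divide the dates into $\lfloor T/w\rfloor$ consecutive *cells* $B_i$ of length $w$, with the last cell absorbing the remainder. Define the *windows* $H_i=B_i\cup B_{i+1}$, with the last window equal to the last cell. Then $w\le|H_i|<3w$, and each date is in at most two windows.

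For an interval $H$, let $\omega_H(h)$ be the largest minus the smallest slope $h_{t+1}-h_t$ over $t,t+1\in H$. Set it to zero if $|H|\le2$. Define
$$\rho_w(h)^2:=w^3\sum_i\omega_{H_i}(h)^2.$$
Note that $\rho_1=0$. Since $\omega_H(h)\le\sum_{t\in H}|(Dh)_t|$, the Cauchy–Schwarz inequality gives
$$\rho_w(h)^2\le4\kappa w^3\|Dh\|^2\qquad\text{for }h\in\mathcal S_{2\kappa}.\tag{5.2}$$
If $h$ is a difference of two elements of $\mathcal F_\kappa$, then each $\omega_{H_i}(h)$ is at most $4C_1/T$, and at most $\min(4\kappa,T/w)$ of them are nonzero. In that case,
$$\rho_w(h)^2\le C\min(\kappa,T/w)\,w^3/T^2.\tag{5.3}$$

A partition $\pi$ of the dates into intervals is *admissible* for $h$ if each cell meets at most three of its pieces, and $h$ is affine on every piece that is not contained in one cell. Put
$$Z(\pi)^2:=\sum_{G\in\pi}\frac{M_G^2}{\max(|G|,w)}.$$

**Lemma 5.1.** *There is a universal constant $C_0$ such that, whenever $\pi$ is admissible for $h$,*
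$$|u^\top h|\le C_0\,Z(\pi)\,\{\|h\|^2+\rho_w(h)^2\}^{1/2}.$$

*Proof of Lemma 5.1.* Let $\nu_H(h)=\max_{t\in H}|h_t|+\sum_{t,t+1\in H}|h_{t+1}-h_t|$. For intervals $G\subseteq H$, summation by parts gives $|\sum_{t\in G}u_th_t|\le M_G\,\nu_H(h)$.

In a regression on a constant and a linear trend over $H$, every leverage is at most $4/|H|$. Hence an affine $l$ satisfies $\nu_H(l)\le3\max_H|l_t|\le6|H|^{-1/2}\|l\|_H$. Choose $l$ to agree with $h$ at the first two dates of $H$, or at its only date. The slopes of $h-l$ on $H$ are at most $\omega_H(h)$ in absolute value, so
$$\nu_H(h-l)\le2|H|\,\omega_H(h),\qquad\|h-l\|_H\le|H|^{3/2}\omega_H(h).\tag{5.4}$$
Therefore $\nu_H(h)\le6|H|^{-1/2}\|h\|_H+8|H|\,\omega_H(h)$.

If $G\in\pi$ has length at least $w$ and is not contained in one cell, take $H=G$. Then $|G|^{1/2}\nu_G(h)\le6\|h\|_G$.

Any other piece has length less than $2w$ and lies in $H_i$, where $B_i$ contains its first date. For such a piece,
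$$\max(|G|,w)^{1/2}\,\nu_{H_i}(h)\le\sqrt2\,\{6\|h\|_{H_i}+24w^{3/2}\omega_{H_i}(h)\}.$$
Each window is used at most three times. Summing over $G$ and applying the Cauchy–Schwarz inequality completes the proof. ∎

**Lemma 5.2.** *Let Assumption 1 hold. There is a random variable $Z_w$ such that*
$$|u^\top h|\le C_0Z_w\{\|h\|^2+\rho_w(h)^2\}^{1/2}\quad\text{for all }h\in\mathcal S_{2\kappa},$$
*and*
$$\mathbb EZ_w^2\le C_p\sigma^2\min(\kappa,T/w)^{1-2/p}(T/w)^{2/p}.$$

*Proof of Lemma 5.2.* Cut at both ends of each cell that contains a kink of $h$. This gives an admissible partition with at most $4\kappa+1$ pieces, each of length at least $w$. Let $Z_w$ be the maximum of $Z(\pi)$ over all partitions with these last two properties. The first claim follows from Lemma 5.1.

For $j\ge0$ with $2^jw\le T$, let $\mathcal B_j$ consist of the nonempty intervals $(i2^{j+1}w,(i+2)2^{j+1}w]\cap[1,T]$, $i\ge0$. There are at most $T/(2^jw)$ of them. A piece with $2^jw\le|G|<2^{j+1}w$ lies in a member of $\mathcal B_j$, and each member contains at most four such pieces. There are at most $5\min(\kappa,T/w)$ pieces in total. By Hölder's inequality,
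$$Z_w^2\le\{5\min(\kappa,T/w)\}^{1-2/p}\Big\{4\sum_j\sum_{B\in\mathcal B_j}\frac{M_B^p}{(2^jw)^{p/2}}\Big\}^{2/p}.$$
By (5.1), the double sum has expectation at most $C_p\sigma^pT/w$. Jensen's inequality gives the second claim. ∎

**Proposition 5.1.** *Let Assumption 1 hold, let $f^*\in\mathbb R^T$ be arbitrary, and let $\widehat f$ minimize $Q$ over any set $\mathcal A\subseteq\mathcal S_\kappa$, which may depend on the data. Put $w=\min\{T,\max(1,\lfloor(\lambda/\kappa)^{1/3}\rfloor)\}$. Then*
$$\|\widehat f-f^*\|\le\inf_{g\in\mathcal A}\{\|g-f^*\|^2+\lambda\|Dg\|^2\}^{1/2}+\zeta,\qquad\mathbb E\zeta^2\le C_p\sigma^2\kappa^{1-2/p}(T/w)^{2/p}.$$

Proposition 5.1 requires neither correct specification nor a bounded search set. Under Assumption 2,
$$\|Df^*\|^2\le4C_1^2\kappa/T^2.\tag{5.5}$$
Hence, for $p>2$, the free filter is risk consistent whenever $\kappa=o(T)$ and $\lambda\kappa=o(T^3)$.

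*Proof of Proposition 5.1.* Write $\mathcal E(f)^2=\|f-f^*\|^2+\lambda\|Df\|^2$. Take $g\in\mathcal A$ and $h=\widehat f-g$. Either $w=1$ or $\kappa w^3\le\lambda$, so $\rho_w(h)^2\le4\lambda\|Dh\|^2$ by (5.2). Since $Q(\widehat f)\le Q(g)$, Lemma 5.2 and the triangle inequality give
$$\mathcal E(\widehat f)^2-\mathcal E(g)^2\le2u^\top h\le4C_0Z_w\{\|h\|^2+\lambda\|Dh\|^2\}^{1/2}\le4C_0Z_w\{\mathcal E(\widehat f)+\mathcal E(g)\}.$$
Thus $\mathcal E(\widehat f)\le\mathcal E(g)+4C_0Z_w$. Take $\zeta=4C_0Z_w$. ∎

### 5.2 Exact Risk of the Sparse HP Filter

**Proposition 5.2.** *Let $\kappa\ge3$.*

*(i) For the restricted filter with $0\le\lambda\le(T/\kappa)^3$,*
$$\mathcal R(\widehat f)\asymp\frac{\lambda\kappa}{T^3}+r_T.$$
*The upper bound holds for all $\kappa\ge1$ and $\lambda\ge0$, and for any search set with $f^*\in\mathcal A\subseteq\mathcal F_\kappa$.*

*(ii) For the free filter with fixed $\kappa$ and $0\le\lambda\le T^3$,*
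$$\mathcal R(\widehat f)\asymp\frac{\lambda}{T^3}+\frac1T\left\{\frac{T}{(1+\lambda)^{1/3}}\right\}^{2/p}.$$

*(iii) For either filter with fixed $\kappa$ and $\lambda\ge(T/\kappa)^3$, we have $\mathcal R(\widehat f)\asymp1$.*

Under the tuning condition of LLSS, part (i) gives the exact rate $r_T$, which never exceeds $T^{-2/3}$. It also relaxes that condition to $\lambda\kappa=o(T^3)$ for consistency. For fixed $\kappa\ge3$, parts (ii) and (iii) show that the free filter has $\mathcal R(\widehat f)\to0$ if and only if $\lambda=o(T^3)$ and either $p>2$ or $\lambda\to\infty$. Its best penalty is of order $T^{6(p+1)/(3p+2)}$, far above the range covered by LLSS.

*Proof of Proposition 5.2.* The lower bounds are proved in Appendix A. The upper bound in (ii) follows from Proposition 5.1 with $g=f^*$ and (5.5). The one in (iii) follows with $g=0$.

For (i), let $w_0=\lfloor T^{2/3}x^{2/(3p+2)}\rfloor$. Then $T^{2/3}/2\le w_0\le n$, so $\min(\kappa,T/w_0)\le2K$. Moreover,
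$$Kw_0^3/T^2\asymp K(n/w_0)^{2/p}\asymp Tr_T.\tag{5.6}$$
With $h=\widehat f-f^*$, the inequality $Q(\widehat f)\le Q(f^*)$ gives $\|h\|^2\le\lambda\|Df^*\|^2+2u^\top h$. By Lemma 5.2,
$$\|h\|^2\le2\lambda\|Df^*\|^2+\rho_{w_0}(h)^2+4C_0^2Z_{w_0}^2.$$
Take expectations and use (5.3), (5.5) and (5.6). ∎

### 5.3 Risk of the Corrected Filter

The bound (5.1) is of order $|G|^{p/2}$. We now show that it falls to order $|G|$, up to an exponentially small multiple of $|G|^{p/2}$, if we keep only the sums that are large relative to their own realized volatility. For a nonrandom interval $J$ and $\ell\ge2$, define
$$X_J:=\max\sum_I|S_I|^p\,1\{|S_I|>12\sqrt\ell\,\|u\|_I\},$$
where the maximum is over families of disjoint intervals $I\subseteq J$.

**Lemma 5.3.** *Let Assumption 1 hold with $p>2$. Then*
$$\mathbb EX_J\le C_p\sigma^p\big(|J|+e^{-\ell}|J|^{p/2}\big).$$

Self-normalized exponential inequalities usually require conditional symmetry, one-sided bounds or a predictable variance term (see, e.g., de la Peña, Klass and Lai, 2004; Fan, Grama and Liu, 2017). Lemma 5.3 requires none of them. Its proof combines three known devices: the quadratic bound on the logarithm used by Cesa-Bianchi, Mansour and Stoltz (2007), the reflected sum of Page (1954), and the counting of oscillations associated with the inequality of Lépingle (1976). We apply them to a potential function that switches from exponential to polynomial growth. This avoids a logarithmic loss.

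*Proof of Lemma 5.3.* Replacing $u$ by $-u$ if necessary, it suffices to bound the contribution of intervals with $S_I>0$.

*Step 1: a potential function.* Let $q=p+1$. Set $\varphi(z)=e^z$ for $z\le0$ and $\varphi(z)=(1+z/q)^q$ for $z>0$. This function is continuously differentiable, convex and log-concave. Its logarithmic derivative $r=r(z)$ satisfies $0<r\le1$ and $\varphi(z)r^q\le1$.

We have $e^{v-v^2}\le1+v$ for $v\ge-1/2$, and $e^{v-v^2}\le1=1+v+|v|$ for $v<-1/2$. By log-concavity and $r\le1$, for every real $\eta$,
$$\varphi(z+\eta-\eta^2)\le\varphi(z)e^{r\eta-r^2\eta^2}\le\varphi(z)+\varphi'(z)\eta+\varphi(z)|r\eta|\,1\{|r\eta|>1/2\}.$$
The last term is at most $2^{q-1}|\eta|^q$. For $z\le\ell$, it is also at most $\varphi'(\ell)|\eta|\le\ell^{q-1}|\eta|$.

Define $\Phi(v)=\varphi(v-\ell)-e^{-\ell}(1+v)$. It is convex with $\Phi(0)=\Phi'(0)=0$. Hence it is nonnegative, and it is nondecreasing on $[0,\infty)$. Since $e^{-\ell}(1+2\ell)\le1$, we have $\Phi(2\ell)\ge(\ell/q)^q$. For $0\le v\le2\ell$, the preceding bounds give
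$$\Phi(v+\eta-\eta^2)\le\Phi(v)+\Phi'(v)\eta+e^{-\ell}\eta^2+2^{q-1}\min(|\eta|^q,\ell^{q-1}|\eta|).\tag{5.7}$$

*Step 2: counting alarms.* Fix $s>0$. Let $S^*$ be the largest absolute partial sum of $u_t$ from the start of $J$. Let $\tau$ be the first date at which this absolute partial sum exceeds $s$, with $\tau=\infty$ if there is none. Then $\eta_t=(\ell/s)u_t1\{t>\tau\}$ is a martingale difference sequence.

Start a process $W$ at zero. For $t\in J$, let $W_t'=W_{t-1}+\eta_t-\eta_t^2$. If $W_t'\ge2\ell$, record an *alarm* and set $W_t=0$. Otherwise set $W_t=\max(W_t',0)$. Thus $0\le W_t<2\ell$ and
$$\Phi(W_t)+\Phi(2\ell)\,1\{\text{alarm at }t\}\le\Phi(W_t').$$
Apply (5.7), sum over $t$ and take expectations. The terms $\Phi'(W_{t-1})\eta_t$ have mean zero. After dividing by $\Phi(2\ell)$, we find that the number of alarms $\mathcal N(s)$ satisfies
$$\mathbb E\mathcal N(s)\le C_p\Big\{\frac{e^{-\ell}}{s^2}\,\mathbb E\big[\|u\|_J^2\,1\{S^*>s\}\big]+\sum_{t\in J}\mathbb E\min\big(|u_t/s|^q,|u_t/s|\big)\Big\}.\tag{5.8}$$

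*Step 3: large sums cause alarms.* Suppose that $S_I>12\sqrt\ell\|u\|_I$ and $S_I/12\le s\le S_I/6$. Then $S_I\ge6s$ and $\ell\|u\|_I^2\le s^2$. The dates of $I$ before $\tau$ contribute at most $2s$ to $S_I$. The date $\tau$, if it is in $I$, contributes at most $\|u\|_I\le s$. The remaining dates therefore contribute at least $3s$, and
$$\sum_{t\in I}(\eta_t-\eta_t^2)\ge3\ell-\ell=2\ell.$$
Without an alarm in $I$, the process $W$ would end $I$ at a value of at least $2\ell$, which is impossible. So $I$ contains an alarm.

Disjoint intervals contain distinct alarms. Hence every disjoint family of intervals with $S_I>12\sqrt\ell\|u\|_I$ satisfies
$$\sum_IS_I^p\le C_p\int_0^\infty s^{p-1}\mathcal N(s)\,ds.$$
By (5.8) and $2<p<q$, the expectation of the right-hand side is at most
$$C_p\Big\{e^{-\ell}\,\mathbb E\big[\|u\|_J^2(S^*)^{p-2}\big]+\sum_{t\in J}\mathbb E|u_t|^p\Big\}.$$
Hölder's inequality and (5.1) complete the proof. ∎

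**Proposition 5.3.** *There is a universal constant $a_*$ with the following property. Let $a=a_0\log x$ with $a_0\ge a_*$. Then, for every $\kappa\ge1$,*
$$\mathcal R(\check f)\le C\Big(\frac{\lambda\kappa}{T^3}+r_T^*\Big).$$
*This holds for the restricted corrected filter with any $\lambda\ge0$, and for the free corrected filter with any $\lambda\ge\kappa w_1^3$.*

The restricted version thus attains $r_T^*$ whenever $\lambda\kappa\le KT^2$, and the same estimator works for all $p$ and $\sigma$. For fixed $\kappa$, the free version attains $r_T^*$ with $\lambda=\kappa w_1^3$, by (5.9) below. It uses no knowledge of $\sigma$, $C_1$ or $C_2$.

*Proof of Proposition 5.3.* If $p>3$, Assumption 1 also holds with $p=3$. That replacement leaves $w_1$ unchanged and alters $r_T^*$ by at most a factor of two. So assume $p\le3$.

Put $w=w_1$ and $h=\check f-f^*$. Then $T^{2/3}/2\le w\le n$ and
$$K\{w^3/T^2+n^{2/p}/w\}\le CTr_T^*.\tag{5.9}$$
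We will find a random variable $Y$ such that
$$2u^\top h\le\tfrac38\|h\|^2+\tfrac18\rho_w(h)^2+aV(\check f)+Y,\qquad\mathbb EY\le CTr_T^*.\tag{5.10}$$

If $p=2$ or $x<e$, Lemma 5.2 gives (5.10) with $Y=8C_0^2Z_w^2$, because $\mathbb EZ_w^2\le CKn/w\le CTr_T^*$ in both cases. In Steps 1–3, we therefore let $2<p\le3$ and $x\ge e$, so that $K=\kappa$. Set $\ell=2\log x$ and $N=\lceil n/w\rceil\le3x$.

*Step 1: a partition.* Cut after every $N$-th cell and at both ends of each cell that contains a kink of $f^*$. This produces at most $3\kappa$ nonrandom *blocks*, each of length at most $2Nw\le4n$. Next, in each cell that contains kinks of $\check f$, cut after the first and the last of them. The resulting partition $\pi$ has at most $4\kappa$ pieces, and each cell meets at most three.

Consider a piece that is not contained in one cell. It contains no kink of $f^*$. Nor does it contain a kink of $\check f$ before its last date. Such a kink would lie strictly between the first and last kinks of its cell, and the cuts there would confine the piece to that cell. Hence $h$ is affine on the piece, and $\pi$ is admissible.

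*Step 2: pieces at the ends of blocks.* Suppose that a piece $G$ contains the first or last date of its block $J$. Let $j\ge0$ be the smallest integer with $|G|\le2^jw$. Then $2^jw\le2\max(|G|,w)$ and $j\le\lceil\log_22N\rceil$. Let $J_j^-$ and $J_j^+$ be the first and last $\min(2^jw,|J|)$ dates of $J$. Together, such pieces contribute to $Z(\pi)^2$ at most
$$Y_1:=2\sum_J\sum_{j=0}^{\lceil\log_22N\rceil}\frac{M_{J_j^-}^2+M_{J_j^+}^2}{2^jw}.$$
All intervals in this sum are nonrandom. By (5.1), $\mathbb EY_1\le C\kappa\log(ex)$.

*Step 3: the other pieces.* Each remaining piece $G$ is delimited by two kinks of $\check f$, so it is a union of segments of $\check f$. Since $u=(y-\check f)+h$, summing over these pieces gives
$$\sum_G\frac{\|u\|_G^2}{\max(|G|,w)}\le2V(\check f)+\frac{2\|h\|^2}{w}.$$
Choose $I\subseteq G$ with $|S_I|=M_G$, and let $e_G=|S_I|\,1\{|S_I|>12\sqrt\ell\|u\|_I\}$. Then $M_G^2\le144\ell\|u\|_G^2+e_G^2$ and $\sum_Ge_G^p\le\sum_JX_J$. By Hölder's inequality,
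$$Z(\pi)^2\le288\ell\{V(\check f)+\|h\|^2/w\}+Y_1+Y_2,\qquad Y_2:=\frac{(4\kappa)^{1-2/p}}{w}\Big(\sum_JX_J\Big)^{2/p}.$$
Lemma 5.3 gives $\mathbb E\sum_JX_J\le C\kappa(n+x^{-2}n^{p/2})$. By Jensen's inequality, $n/w\le2x$ and $p\le3$,
$$\mathbb EY_2\le C\kappa\{n^{2/p}/w+x^{-4/p}n/w\}\le C\kappa\{n^{2/p}/w+1\}.$$

Lemma 5.1 implies $2u^\top h\le\{\|h\|^2+\rho_w(h)^2\}/8+8C_0^2Z(\pi)^2$. Take $a_*=4608C_0^2$. Then $8C_0^2\cdot288\ell=a_*\log x\le a$, and $a_*\log x\le w/4$ for large $T$. This proves (5.10) with $Y=8C_0^2(Y_1+Y_2)$.

*Step 4: conclusion.* The definition of $\check f$ gives
$$\|h\|^2+\lambda\|D\check f\|^2+aV(\check f)\le\lambda\|Df^*\|^2+aV(f^*)+2u^\top h.$$
By (5.10),
$$\tfrac58\|h\|^2+\lambda\|D\check f\|^2\le\lambda\|Df^*\|^2+aV(f^*)+\tfrac18\rho_w(h)^2+Y.$$
The segments of $f^*$ are nonrandom, so $\mathbb EV(f^*)\le(\kappa+1)\sigma^2$. Since $a=0$ when $\kappa>T^{1/3}$, we have $a\,\mathbb EV(f^*)\le CK\log x$.

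For the restricted version, (5.3) and (5.9) give $\rho_w(h)^2\le CTr_T^*$. For the free version, (5.2) gives $\rho_w(h)^2/8\le\lambda\|D\check f\|^2+\lambda\|Df^*\|^2$, and the first term cancels. Taking expectations and using (5.5) proves the result. ∎

### 5.4 The Minimax Risk

**Proposition 5.4.** *For every $\kappa\ge3$,*
$$\inf_{\bar f}\mathcal R(\bar f)\asymp r_T^*,$$
*where the infimum is over all estimators.*

The lower bound holds even if the error law is known. Its logarithmic term comes from Gaussian errors. Therefore, when $p\ge3$, Assumption 1 costs only a constant factor relative to Gaussian errors, for every $\kappa\ge3$. The other term uses errors that imitate a sparse signal, as in the sequence model of Neumann and Leucht (2025). We make them martingale differences by the collapsing bubble mechanism of Blanchard and Watson (1982).

We need some notation. Let $m=\lfloor K/3\rfloor\asymp K$. For an integer $1\le w\le n$, now let $N=\lfloor n/w\rfloor\ge n/(2w)$. Since $mN(2w+1)\le T$, we can form $m$ disjoint *groups*, each made of $N$ disjoint intervals of length $2w+1$, called *slots*. The *tent* on a slot with center $t_0$ is
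$$\psi_t=L\max(w-|t-t_0|,0),\qquad L:=\min(C_1,C_2)/T.$$
All tents have the same norm, and
$$\tfrac23L^2w^3\le\|\psi\|^2\le L^2w^3,\qquad\|D\psi\|^2\le9\|\psi\|^2/w^3.\tag{5.11}$$
Any sum of one tent per group, with coefficients in $[-1,1]$, belongs to $\mathcal F_\kappa$.

*Proof of Proposition 5.4.* The upper bound is Proposition 5.3 with $\lambda=0$. For the lower bound, we bound two Bayes risks. In both, the trend and errors are independent of each other and across groups. We may therefore bound the risk on each group conditionally on the other groups, and then add. Below, $\delta\le1/8$ is a small positive constant.

*Step 1: Gaussian errors.* Let $u_t$ be independent Gaussian with mean zero and $\mathbb E|u_t|^p=\sigma^p$. Take $w=\lfloor\delta T^{2/3}\{\log(ex)\}^{1/3}\rfloor$. Since $\log(ex)\le x$, we have $N\ge4x^{2/3}$. In each group, place a tent on a uniformly chosen slot.

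The mutual information $\iota$ between that slot and the data is at most
$$\frac{\|\psi\|^2}{2\operatorname{Var}u_t}\le C\delta^3\log(ex).$$
For small $\delta$, this is at most $(\log N)/4$. By Fano's inequality, any guess of the slot is wrong with probability at least $1-(\iota+\log2)/\log N\ge1/4$.

Distinct tents are $\sqrt2\|\psi\|$ apart. If the tent nearest to the estimate is the wrong one, the squared error on the group is at least $\|\psi\|^2/2$. Hence
$$T\mathcal R(\bar f)\ge m\|\psi\|^2/8\ge cK\log(ex).$$

*Step 2: bubble errors.* Take $w=\lfloor\delta T^{1/2}n^{1/(2p)}\rfloor\le n$ and $\theta=1/(6w)$. In each group, with probability $1/2$, all errors are zero. Otherwise, a bubble starts at the first date of a uniformly chosen slot, whose tent we call $\psi$. These choices are included in $\mathcal I_0$.

At each date of the slot at which the bubble is alive, let
$$u_t=\begin{cases}\psi_t&\text{with probability }1-\theta\text{, and the bubble continues,}\\ -\psi_t(1-\theta)/\theta&\text{with probability }\theta\text{, and the bubble ends.}\end{cases}$$
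All other errors are zero. These are martingale differences, and for small $\delta$,
$$\mathbb E|u_t|^p\le\frac{(Lw)^p(1+\theta^{1-p})}{2N}\le\frac{Cw^{2p}}{nT^p}\le C\delta^{2p}\le\sigma^p.$$
A bubble survives its whole slot with probability at least $1-(2w+1)\theta\ge1/2$.

On each group, let the trend be zero with probability $1/2$, and a uniformly placed tent otherwise. For a given slot with tent $\psi$, consider two events:

- The trend is $\psi$ and there is no bubble. This has probability $1/(4N)$.
- The trend is zero and a bubble survives that slot. This has probability at least $1/(8N)$.

On both events, the data on the group equal $\psi$. Any estimate $d$ on the group satisfies $\|d-\psi\|^2+\|d\|^2\ge\|\psi\|^2/2$. Summing over the $N$ slots, the Bayes risk on the group is at least $\|\psi\|^2/16$. Hence
$$T\mathcal R(\bar f)\ge m\|\psi\|^2/16\ge cKn^{3/(2p)}T^{-1/2}.$$
The two steps together give $\mathcal R(\bar f)\ge cr_T^*$. ∎

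## 6 Conclusions

We have sharpened the consistency result of LLSS to an exact rate and found the minimax rate in their model. For fixed $\kappa\ge3$ and $p>2$, bursts of volatility keep the sparse HP filter polynomially above the minimax rate for every choice of $\lambda$. A penalty on the segments' residual variances removes this loss.

Several questions remain. Our lower bounds need three kinks, so we have only upper bounds for $\kappa\le2$. The results for the restricted filters are sharp as $\kappa$ grows, whereas those for the free filters are shown to be sharp only for fixed $\kappa$. Finally, our constant $a_*$ is conservative, and a data-driven choice of $(\kappa,\lambda,a)$ would be useful in applications.

## Appendix

### A Lower Bounds in Proposition 5.2

If $\kappa>T^{1/3}$ in part (i), then $\lambda\kappa/T^3\le\kappa^{-2}\le T^{-2/3}=r_T$, and Proposition 5.4 gives the claim. So assume $K=\kappa$. We use the groups and tents of Section 5.4, and note that $\kappa\le5m$.

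*Step 1: bias.* We show that both filters satisfy
$$\mathcal R(\widehat f)\ge c\kappa\min(\lambda,n^3)/T^3\qquad\text{if }\lambda\ge13^3.\tag{A.1}$$
Take $w=\lfloor\min(\lambda^{1/3},n)/13\rfloor$ and $u=0$, and let $f^*$ have one tent in each group. Since $Q(\widehat f)\le Q(0)$, we have $\lambda\|D\widehat f\|^2\le m\|\psi\|^2$.

On its slot $H$, the best affine approximation to a tent is its mean, by symmetry. This approximation has squared norm $L^2w^4/(2w+1)\le\frac34\|\psi\|^2$. Thus the tent is at distance at least $\|\psi\|/2$ from every affine function on $H$. By (5.4),
$$\|\psi\|/2\le\|\widehat f-f^*\|_H+(3w)^{3/2}\omega_H(\widehat f).$$
Sum over the $m$ occupied slots and use $\sum_H\omega_H(\widehat f)\le\sqrt\kappa\,\|D\widehat f\|$. This gives
$$m\|\psi\|/2\le\sqrt m\,\|\widehat f-f^*\|+(135w^3/\lambda)^{1/2}\,m\|\psi\|.$$
Since $135/13^3<1/16$, we obtain $\|\widehat f-f^*\|^2\ge m\|\psi\|^2/16$. This proves (A.1), and hence the lower bound in part (iii).

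*Step 2: volatility bursts.* Let $w=w_0$ in part (i) and $w=\lceil(1+\lambda)^{1/3}\rceil$ in part (ii). Suppose that $\lambda\le w^3$ and $w\le n$. Put $b=\sigma N^{1/p}$ and $\Lambda=mb^2\asymp\kappa(n/w)^{2/p}$. We show that
$$T\mathcal R(\widehat f)\ge c\Lambda.\tag{A.2}$$

Let $f^*=0$. At time zero, choose one slot uniformly in each group. Let $u_t=\pm b$ with independent fair signs on the chosen slots, and let $u_t=0$ elsewhere. Then Assumption 1 holds. Denote the tents on the chosen slots by $\psi^1,\dots,\psi^m$, and define
$$g=\varepsilon b\sum_{j=1}^m\operatorname{sign}(u^\top\psi^j)\,\psi^j/\|\psi\|,$$
where $0<\varepsilon\le1/20$ is a constant. In part (ii), $g$ is feasible. In part (i), $b\asymp\|\psi\|$ by (5.6), so $g$ is feasible for small $\varepsilon$.

Khintchine's inequality gives $\mathbb E|u^\top\psi^j|\ge b\|\psi\|/2$. By (5.11), $\|g\|^2+\lambda\|Dg\|^2\le10\varepsilon^2\Lambda$. Thus $Q(\widehat f)\le Q(g)$ implies
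$$\varepsilon\Lambda/2\le\mathbb E\big[2u^\top\widehat f-\lambda\|D\widehat f\|^2\big].\tag{A.3}$$

We bound the right-hand side by Lemma 5.2 at the finer scale $v=\max(1,\lfloor\delta w\rfloor)\ge\delta w/2$, where $0<\delta<1$. With $C$ independent of $\delta$,
$$\mathbb EZ_v^2\le C\delta^{-2/p}\Lambda,\qquad\rho_v(\widehat f)^2\le C\delta^3\{\Lambda+\lambda\|D\widehat f\|^2\}.$$
The second bound is trivial if $v=1$. Otherwise $v\le\delta w$. In part (i), the bound then follows from (5.3) and (5.6). In part (ii), it follows from (5.2), because $w>2$ implies $w^3\le16\lambda$.

Consequently,
$$2u^\top\widehat f-\lambda\|D\widehat f\|^2\le2C_0Z_v\|\widehat f\|+C\delta^{3/2}Z_v\Lambda^{1/2}+C\delta^3Z_v^2.$$
Take expectations and use (A.3), the Cauchy–Schwarz inequality and $p\ge2$:
$$\varepsilon\Lambda/2\le C\delta^{-1/p}\big(\Lambda\,\mathbb E\|\widehat f\|^2\big)^{1/2}+C\delta\Lambda.$$
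Choosing $\delta$ to be a small constant proves (A.2).

*Step 3: combining the bounds.* In part (i), (5.6) shows that (A.2) gives the claim when $\lambda\le w_0^3$, and that (A.1) gives it when $w_0^3<\lambda\le n^3$.

In part (ii), suppose first that $w\le n$. Then (A.2) gives the second term. The first term follows from (A.1), unless $\lambda<13^3$, in which case it is dominated by the second. If $w>n$, then $\lambda\ge cT^3$, and (A.1) gives a positive constant, which is the claimed order. ∎

## References

Arlot, S. and A. Celisse (2011). Segmentation of the mean of heteroscedastic data via cross-validation. *Statistics and Computing* 21, 613–632.

Blanchard, O. J. and M. W. Watson (1982). Bubbles, rational expectations and financial markets. In P. Wachtel (Ed.), *Crises in the Economic and Financial Structure*. Lexington Books.

Burkholder, D. L. (1973). Distribution function inequalities for martingales. *Annals of Probability* 1, 19–42.

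Cesa-Bianchi, N., Y. Mansour, and G. Stoltz (2007). Improved second-order bounds for prediction with expert advice. *Machine Learning* 66, 321–352.

de la Peña, V. H., M. J. Klass, and T. L. Lai (2004). Self-normalized processes: exponential inequalities, moment bounds and iterated logarithm laws. *Annals of Probability* 32, 1902–1933.

Fan, X., I. Grama, and Q. Liu (2017). Martingale inequalities of type Dzhaparidze and van Zanten. *Statistics* 51. arXiv:1404.4776.

Gao, C., F. Han, and C.-H. Zhang (2020). On estimation of isotonic piecewise constant signals. *Annals of Statistics* 48, 629–654.

Han, Q. and J. A. Wellner (2019). Convergence rates of least squares regression estimators with heavy-tailed errors. *Annals of Statistics* 47, 2286–2319.

Hodrick, R. J. and E. C. Prescott (1997). Postwar U.S. business cycles: an empirical investigation. *Journal of Money, Credit and Banking* 29, 1–16.

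Kim, S.-J., K. Koh, S. Boyd, and D. Gorinevsky (2009). $\ell_1$ trend filtering. *SIAM Review* 51, 339–360.

Kuchibhotla, A. K. and R. K. Patra (2022). On least squares estimation under heteroscedastic and heavy-tailed errors. *Annals of Statistics* 50, 277–302.

Lee, S., Y. Liao, M. H. Seo, and Y. Shin (2021). Sparse HP filter: finding kinks in the COVID-19 contact rate. *Journal of Econometrics* 220, 158–180. Numbering follows arXiv:2006.10555.

Lépingle, D. (1976). La variation d'ordre $p$ des semi-martingales. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* 36, 295–316.

Li, Y. and M. Neykov (2026). Minimaxity in robust nonparametric regression: from heavy-tailed to sub-Gaussian assumptions. arXiv:2611.17744.

Neumann, M. H. and A. Leucht (2025). Trend estimation for time series with polynomial-tailed noise. arXiv:2502.08280.

Page, E. S. (1954). Continuous inspection schemes. *Biometrika* 41, 100–115.

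Shen, Y., Q. Han, and F. Han (2022). On a phase transition in general order spline regression. *IEEE Transactions on Information Theory* 68. arXiv:2004.10922.
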